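# Upper Confidence Bounds Without Sample Splitting for Monotone Costs and Independent Uncertainties: Exact Margins and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*— The upper confidence bound (UCB) method of Cho and Yang selects a decision with half of the data and certifies it with the rest. We determine the price of removing this split for their class of monotone piecewise affine costs, given $N$ samples of $m$ independent uncertainties. First, for all $m$ and $N$, we identify the smallest valid range-proportional margin around the product empirical mean. It is a quantile of a statistic whose mean we compute exactly and whose tails obey Hoeffding's bound in every dimension. Second, as $m\to\infty$ with $m\log m/N\to s^2\in(0,\infty)$, we find the pointwise smallest valid UCB among nondecreasing functionals of the normalized cost distribution under the product empirical measure. It is Wang's distortion risk measure with parameter $s$, and a convex UCB with a finite-sample guarantee attains it. Third, in the same limit and for costs of unit range, the minimax error in estimating the expected costs of all decisions simultaneously is $\Phi(s)-1/2$, where $\Phi$ is the standard normal distribution function. The product empirical mean is strictly suboptimal for this task.**

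## I. Introduction

Many decisions under uncertainty are modeled by

$$\mu^*:=\min_{x\in\mathcal X}\mu(x),\qquad \mu(x):=\mathbb E_{\xi\sim\mathbb P}[f(x,\xi)],\tag{1}$$

where the distribution $\mathbb P$ of $\xi\in\mathbb R^m$ is known only through $N$ independent samples. Cho and Yang [1] minimize the sample mean of the cost plus a Hoeffding margin proportional to its range. Hoeffding's inequality applies to a fixed decision, so they reserve half of the samples to certify the minimizer. Their objective is non-convex, and they solve it for piecewise affine costs that are monotone in each entry of $\xi$. They leave open how far its conservativeness can be reduced.

Monotonicity enters [1] for computational reasons, but it also has a statistical effect. For $m=1$ and confidence at least $1/2$, Massart's inequality [2] makes the Hoeffding margin valid for all decisions at once, so no split is needed. Both experiments in [1] use independent uncertainties. We therefore ask for the smallest UCB that survives optimization, without a split, when there are $m$ independent uncertainties.

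The closest results concern learning under product distributions. Building on [3], Guo et al. [4] show that strongly monotone problems have sample complexity $m/\varepsilon^2$ up to logarithmic factors. We borrow their idea of passing to a stochastically ordered product distribution that is close in total variation. Holzman et al. [5] prove uniform laws for more general classes, and [6] builds ambiguity sets that exploit independence. These works do not determine the smallest margin or the shape of the best UCB. A least conservative UCB is identified in [7], but in a large-deviation limit for a fixed problem, where the answer is a relative entropy ball. Distortion risk measures serve as UCBs for a fixed decision in [8].

For monotone costs and independent uncertainties, we contribute the following.

- We compute the expected worst-case discrepancy of the product empirical distribution exactly, and prove dimension-free concentration around it (Theorem 1). This yields the smallest range-proportional margin for every $m$ and $N$ (Proposition 1).
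- When $m\log m/N\to s^2$, we show that Wang's risk measure [9] is asymptotically the smallest valid UCB among the rules defined in Section II (Theorems 2 and 3).
- In the same limit, we obtain sharp lower bounds for arbitrary estimators of the function $\mu$ and arbitrary ambiguity sets (Theorem 4 and Corollary 2).

The lower bounds are worst-case over instances with any number of decision variables and affine pieces. They do not restrict the hold-out certificate of a single decision, and so they quantify what the split in [1] achieves.

Section II defines the proposed UCB, and Section III analyzes it. Section IV proves the lower bounds. Section V evaluates the formulas, and Section VI concludes.

## II. Proposed Method

Our first assumption is the tractability condition of [1], after rescaling and reflecting coordinates.

*Assumption 1:* The set $\mathcal X$ is a compact convex polytope, $\xi$ takes values in $\Xi=[0,1]^m$, and $f(x,\xi)=\max_{j\le J}a_j(x)^\top\xi+b_j(x)$, where $a_j,b_j$ are affine and $a_j(x)\ge0$ on $\mathcal X$.

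*Assumption 2:* The entries of $\xi$ are independent.

Let $l(x)$ and $u(x)$ be the minimum and maximum of $f(x,\cdot)$ on $\Xi$, and let $D(x):=u(x)-l(x)$. We write $[k]:=\{1,\dots,k\}$ and $n:=N+1$. The expectation of $g$ under $\mathbb Q$ is $\mathbb Qg$, and $\gamma\in(0,1)$ is the confidence level.

Let $\hat{\mathbb P}$ be the product of the $m$ empirical marginals of the samples $\xi^1,\dots,\xi^N$. Remark 1 explains why the ordinary empirical distribution is unsuitable. Let $\hat\nu_x$ be the distribution of $(f(x,\xi)-l(x))/D(x)$ under $\hat{\mathbb P}$, with $0/0:=0$.

A *rule* is a real functional $\mathcal R$ of finitely supported distributions on $[0,1]$ that is nondecreasing in the stochastic order. It may depend on $(m,N,\gamma)$, and it defines the objective

$$\overline\mu(x):=l(x)+D(x)\,\mathcal R(\hat\nu_x).\tag{2}$$

The rule is *valid* if, whenever Assumptions 1 and 2 hold,

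$$\Pr\Big[\mu^*\le\inf_{x\in\mathcal X}\overline\mu(x)\Big]\ge\gamma.\tag{3}$$

Any finite-sample guarantee for a minimizer of (2) implies (3).

The objective in [1] has the form of the *additive rule* $\mathcal R(\nu)=\operatorname{mean}(\nu)+r$. We instead use a *distortion rule*

$$\mathcal R_h(\nu):=\int_0^1h\big(\nu((t,1])\big)\,dt.$$

To specify $h$, take independent pairs $(L_i,B_i)$, $i\in[m]$, where $L_i$ is uniform on $[N]$ and, given $L_i$, $B_i\sim\mathrm{Beta}(L_i,n-L_i)$. Define

$$\Pi:=\prod_{i=1}^m\frac{NB_i}{L_i},\qquad \rho(c):=1-\mathbb E\min\{c,\Pi\}.\tag{4}$$

With $Q_\Pi$ denoting the quantile function of $\Pi$, set

$$h_0(p):=\inf_{c\ge0}\{cp+\rho(c)\}=1-\int_0^{1-p}Q_\Pi(t)\,dt,\tag{5}$$

$$h(p):=\min\Big\{1,\ h_0(p)+\frac1N+\sqrt{\frac1{2n}\log\frac N{1-\gamma}}\Big\}.\tag{6}$$

Both functions are continuous, concave and nondecreasing, and equal $1$ at $p=1$. They are positive because $\mathbb E\Pi=(N/n)^m<1$.

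The proposed method minimizes (2) with $\mathcal R=\mathcal R_h$. List the costs at the $N^m$ combinations of sample entries as $f_{[1]}(x)\ge f_{[2]}(x)\ge\cdots$. Then

$$\overline\mu(x)=h(0)u(x)+\sum_{k=1}^{N^m}\Big[h\Big(\frac k{N^m}\Big)-h\Big(\frac{k-1}{N^m}\Big)\Big]f_{[k]}(x).$$

The weights in the sum are nonnegative and nonincreasing. Thus $\overline\mu$ is a nonnegative combination of $u$ and sums of largest costs, and is convex. We do not claim that it can be minimized in time polynomial in $m$.

## III. Theoretical Properties

This section establishes a concentration inequality, derives the finite-sample guarantee from it, and computes the limit of $h$.

### A. Dimension-Free Concentration

Let $\Sigma$ be the open probability simplex in $\mathbb R^n$. We denote total variation distance by TV and relative entropy by KL. The following proof uses Talagrand's transport method [10] in the dual form of [11]. For linear functions of one Dirichlet vector, see [12].

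*Lemma 1:* Let $w_1,\dots,w_m$ be independent and uniform on $\Sigma$. Suppose that $Z:\Sigma^m\to\mathbb R$ satisfies $|Z(p)-Z(q)|\le\mathrm{TV}(\otimes_ip_i,\otimes_iq_i)$. Then $Z=Z(w_1,\dots,w_m)$ satisfies, for either sign and all $t\ge0$,

$$\Pr[\pm(Z-\mathbb EZ)\ge t]\le e^{-2nt^2}.$$

*Proof:* Say that a distribution $\pi$ and a cost $d\ge0$ have property (T) if $\log\pi e^\beta\le\pi\alpha$ for all bounded continuous $\alpha,\beta$ such that $\beta(y)\le\alpha(x)+d(x,y)$ for all $x,y$. Applying (T) to one variable at a time shows that it passes to product distributions, with the costs added. Clipping both functions to $[-M,M]$ and letting $M\to\infty$ extends it to continuous $\alpha,\beta$ with $\alpha$ integrable.

We first prove (T) for the standard exponential distribution $\pi$ and $d(x,y)=x\log(x/y)-x+y$. Let $C=\pi e^\beta$, and let $T$ be the increasing bijection of $(0,\infty)$ that carries $\pi$ to $e^\beta\pi/C$. Then $e^{\beta(T)-T}T'=Ce^{-x}$. Since $\beta$ is bounded, so are $T(x)-x$ and $\log T'$. Moreover,

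$$\log C=\beta(T)-T+x+\log T'\le\alpha(x)-x\log\frac{T(x)}x+\log T'(x).$$

Jensen's inequality gives $x\log(T(x)/x)\ge\int_0^x\log T'$. By Fubini's theorem, the $\pi$-mean of the last integral is $\pi\log T'$. Integrating the display therefore gives $\log C\le\pi\alpha$.

Next, we prove (T) for the uniform distribution on $\Sigma$ with cost $n\,\mathrm{KL}(p\|q)$. Suppose that $\beta(q)\le\alpha(p)+n\,\mathrm{KL}(p\|q)$. For $x=ap$ and $y=bq$, with $a,b>0$ and $p,q\in\Sigma$, put

$$\alpha^*(x):=a\,\alpha(p)/n,\qquad\beta^*(y):=b\big(1-e^{-\beta(q)/n}\big).$$

Since $\sum_jd(x_j,y_j)=a\,\mathrm{KL}(p\|q)+d(a,b)$, we have

$$\alpha^*(x)+\sum_jd(x_j,y_j)\ge\frac{a\beta(q)}n+d(a,b)\ge\beta^*(y),$$

where the last step minimizes over $a$. Under $\pi^{\otimes n}$, the coordinate sum is $\mathrm{Gamma}(n)$ and is independent of the normalized vector, which is uniform on $\Sigma$. Hence $\mathbb E\alpha^*=\mathbb E\alpha$, and the gamma moment generating function gives $\mathbb Ee^{\beta^*}=\mathbb Ee^\beta$. Thus (T) for $\pi^{\otimes n}$ gives (T) on $\Sigma$.

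Finally, (T) holds on $\Sigma^m$ with cost $n\sum_i\mathrm{KL}(p_i\|q_i)$. By Pinsker's inequality, this cost is at least $2n\,\mathrm{TV}^2\ge|\theta|\,\mathrm{TV}-\theta^2/(8n)$ for every real $\theta$. Taking $\beta=\theta Z$ and $\alpha=\theta Z+\theta^2/(8n)$ yields $\log\mathbb Ee^{\theta(Z-\mathbb EZ)}\le\theta^2/(8n)$. Chernoff's bound completes the proof. ∎

### B. Finite-Sample Performance Guarantee

Let $\mathcal G$ and $\mathcal G_n$ be the sets of nondecreasing Borel functions into $[0,1]$ on $\Xi$ and $[n]^m$, respectively. An *upper set* is a set whose indicator is nondecreasing.

Under Assumption 2, write $\xi_i^k=F_i^{-1}(U_i^k)$, where $F_i^{-1}$ is the $i$th marginal quantile function and the $U_i^k$ are independent and uniform on $(0,1)$. Let $U_{i,(j)}$ be the order statistics in coordinate $i$, with $U_{i,(0)}=0$ and $U_{i,(n)}=1$. The spacings

$$w_i(j):=U_{i,(j)}-U_{i,(j-1)},\qquad j\in[n],$$

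form independent uniform points of $\Sigma$. Put $w:=\otimes_iw_i$. Let $\lambda_0$ be uniform on $[N]\subset[n]$, and put $\lambda:=\lambda_0^{\otimes m}$. Define

$$\Delta(c):=\max_{g\in\mathcal G_n}(wg-c\,\lambda g).$$

We also use the nondecreasing *rank map* $\mathrm{rk}:\Xi\to[n]^m$ given by $\mathrm{rk}_i(\xi):=1+\#\{k:\xi_i^k<\xi_i\}$.

*Theorem 1 (Exact discrepancy):* Under Assumption 2, for all $m,N\ge1$ and $c\ge0$,

$$\sup_{g\in\mathcal G}(\mathbb Pg-c\,\hat{\mathbb P}g)\le\Delta(c),$$

with equality almost surely if the marginals are continuous. Furthermore, for $t\ge0$,

$$\mathbb E\Delta(c)=\rho(c),\qquad\Pr[\pm(\Delta(c)-\rho(c))\ge t]\le e^{-2(N+1)t^2}.$$

*Proof:* For $g\in\mathcal G$, let $g'(j)$ be its value at the point with entries $F_i^{-1}(U_{i,(j_i)})$. Rounding each uniform coordinate up to the next order statistic shows that

$$g'\in\mathcal G_n,\qquad\mathbb Pg\le wg',\qquad\hat{\mathbb P}g=\lambda g'.\tag{7}$$

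This proves the first inequality. For continuous marginals, rk almost surely carries $\mathbb P$ to $w$ and $\hat{\mathbb P}$ to $\lambda$, which gives equality.

Let $\overline w_i(1)\le\dots\le\overline w_i(N)$ be the slopes of the greatest convex minorant of $j\mapsto U_{i,(j)}$ on $\{0,\dots,N\}$. Set $\overline w_i(n):=w_i(n)$ and $\overline w:=\otimes_i\overline w_i$. Each $\overline w_i$ is a distribution whose partial sums are at most those of $w_i$. It therefore dominates $w_i$ stochastically, and $wg\le\overline wg$ for $g\in\mathcal G_n$. Consequently,

$$\Delta(c)\le\sum_j\big(\overline w(j)-c\lambda(j)\big)_+=1-\mathbb E_{I\sim\lambda}\min\Big\{c,\prod_iN\overline w_i(I_i)\Big\}.\tag{8}$$

Call $\{n\}$ and the maximal intervals of $[N]$ on which $\overline w_i$ is constant the *blocks* of coordinate $i$. The minorant touches the partial sums at block ends, so $w_i$ and $\overline w_i$ give each block the same mass.

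The set $A=\{\overline w>c\lambda\}$ is an upper set, since it contains the complement of $[N]^m$ and $\overline w$ is nondecreasing on $[N]^m$. It is also a union of products of blocks, so $w(A)=\overline w(A)$. Its indicator therefore attains equality in (8).

We now use [13, Theorem 2.2]: for a walk with exchangeable increments, the $k$th slope of the greatest convex minorant has the distribution of the $k$th smallest running average. Choosing $k$ uniformly gives

$$\overline w_i(I_i)\overset d=U_{i,(L_i)}/L_i\overset d=B_i/L_i,\tag{9}$$

independently over $i$. Taking expectations in (8) yields $\mathbb E\Delta(c)=\rho(c)$. The tail bounds follow from Lemma 1. ∎

For $m=c=1$, equality in (8) is the known relation between the one-sided Kolmogorov–Smirnov statistic and the Grenander estimator [14].

*Corollary 1 (Finite-sample guarantee):* Under Assumption 2, with probability at least $\gamma$,

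$$\mathbb Pg\le h(\hat{\mathbb P}g)\qquad\forall g\in\mathcal G.\tag{10}$$

If Assumption 1 also holds, then on this event the rule $\mathcal R_h$ gives $\mu(x)\le\overline\mu(x)$ for all $x$. In particular, $\mathcal R_h$ is valid.

*Proof:* Let $\psi(p):=\max\{wg:g\in\mathcal G_n,\ \lambda g\le p\}$. Lemma 1 applies to $\psi(p)$. Since $\psi(p)\le cp+\Delta(c)$ for every $c\ge0$, we have $\mathbb E\psi(p)\le h_0(p)$.

For each $k\in[N]$ with $k/N\ge h_0(0)$, let $p_k$ be the largest $p$ such that $h_0(p)\le k/N$. Let $t$ be the square root in (6). By a union bound, with probability at least $\gamma$ we have $\psi(p_k)\le k/N+t$ for all these $k$.

For any $p$, the choice $k=\lceil Nh_0(p)\rceil$ then gives $\psi(p)\le\psi(p_k)\le h_0(p)+1/N+t$. Together with (7), this proves (10). Apply (10) to the indicators of $\{f(x,\cdot)>y\}$ and integrate over $y\in[l(x),u(x)]$ to obtain the second claim. ∎

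### C. High-Dimensional Limit

All limits below, unless stated otherwise, are taken along

$$m\to\infty,\qquad\frac{m\log m}N\to s^2,\qquad s\in(0,\infty).\tag{11}$$

Let $G$ be a standard normal variable. Wang's distortion and risk measure [9] are

$$H_s(p):=\Phi(\Phi^{-1}(p)+s),\qquad\mathcal W_s(\nu):=\mathcal R_{H_s}(\nu)=\mathbb E\,Q_\nu(\Phi(G+s)),$$

where $Q_\nu$ is the quantile function of $\nu$, with $Q_\nu(0):=0$.

*Lemma 2:* Under (11), $\Pi$ converges in distribution to $e^{sG-s^2/2}$. Moreover, there is a nondecreasing function $V:[n]^m\to\mathbb R$, depending on $w$, whose distributions under $\lambda$ and $w$ tend to $\mathcal N(0,s^2)$ and $\mathcal N(s^2,s^2)$, respectively. These two limits hold in Kolmogorov distance, in probability.

*Proof:* Put $\tau:=(\log m)^{-1/4}$, so that $m/N=O(\tau^4)$. For $j\in[N]$, let $Y_i(j):=n\overline w_i(j)-1$, and let $\phi_i(j)$ be $Y_i(j)$ clipped to $[-\tau,\tau]$. Set $\phi_i(n):=\phi_i(N)$ and

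$$V(j):=\sum_i\phi_i(j_i).$$

Let $I\sim\lambda$ be independent of $w$. By (9), $Y_i(I_i)$ is distributed as $Y:=nB_1/L_1-1$. We have

$$\mathbb E[Y^2\mid L_1=\ell]=\frac{n-\ell}{\ell(n+1)}\le\frac1\ell,\qquad\mathbb E[Y^4\mid L_1=\ell]\le\frac9{\ell^2}.$$

For the second bound, multiply $B_1$ by an independent $\mathrm{Gamma}(n)$ variable to obtain $\Gamma\sim\mathrm{Gamma}(\ell)$. Then $Y=\mathbb E[\Gamma/\ell-1\mid B_1]$, and Jensen's inequality bounds its fourth moment by $(3\ell^2+6\ell)/\ell^4$.

Splitting the average over $\ell$ at $\tau^{-2}$ gives

$$m\,\mathbb E\big[|Y|\mathbf 1_{|Y|>\tau}\big]\le\frac mN\Big(\sum_{\ell\le\tau^{-2}}\ell^{-1/2}+\sum_{\ell>\tau^{-2}}\frac9{\ell^2\tau^3}\Big)=O(\tau^3).\tag{12}$$

The same split, with $0\le Y^2-\min\{Y^2,\tau^2\}\le Y^4/\tau^2$, gives

$$m\,\mathbb E\min\{Y^2,\tau^2\}=\frac mN\big(\log(N\tau^2)+O(1)\big)\to s^2.\tag{13}$$

Let $q_i:=\lambda_0\phi_i^2$. Both $\sum_iq_i$ and $\sum_i\phi_i(I_i)^2$ are sums of independent terms in $[0,\tau^2]$, with total mean given by (13). Their variances are $O(\tau^2)$, so both tend to $s^2$ in probability.

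Write $a_i\approx b_i$ if $\sum_i|a_i-b_i|\to0$ in probability. Since $m/N\to0$, we have $w_i(n)\approx0$ and $\lambda_0Y_i=(1-nw_i(n))/N\approx0$. By (12), $\lambda_0|Y_i-\phi_i|\approx0$. Because $\phi_i$ is constant on blocks,

$$w_i\phi_i^k=\frac Nn\lambda_0[(1+Y_i)\phi_i^k]+w_i(n)\phi_i(n)^k,\qquad k=1,2.$$

Combining these facts with $|\lambda_0\phi_i^3|\le\tau q_i$ yields

$$\lambda_0\phi_i\approx0,\qquad w_i\phi_i\approx q_i,\qquad w_i\phi_i^2\approx q_i.\tag{14}$$

Under either distribution, the squared means have a vanishing sum, since each is at most $\tau$ times the absolute mean. Thus $V$ has the asserted limiting means and variances. Its summands are independent and bounded by $\tau$, so the Berry–Esseen theorem, applied conditionally on $w$, proves both normal limits.

Finally, $\Pi\overset d=(N/n)^m\prod_i(1+Y_i(I_i))$ and $(N/n)^m\to1$. By (12), all $|Y_i(I_i)|$ are at most $\tau$ with probability $1-O(\tau^2)$. On that event,

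$$\sum_i\log(1+Y_i(I_i))=V(I)-\tfrac12(1+O(\tau))\sum_i\phi_i(I_i)^2,$$

which converges in distribution to $sG-s^2/2$. ∎

*Theorem 2 (Limit of the UCB):* Under (11), if $\log\frac1{1-\gamma}=o(N)$, then $h\to H_s$ uniformly on $[0,1]$. Hence $\sup_\nu|\mathcal R_h(\nu)-\mathcal W_s(\nu)|\to0$. Also, $\rho(1)\to2\Phi(s/2)-1$.

*Proof:* For $p>0$, Lemma 2 and bounded convergence of the quantiles in (5) give

$$h_0(p)\to1-\mathbb E\big[e^{sG-s^2/2}\mathbf 1_{G\le\Phi^{-1}(1-p)}\big]=H_s(p).$$

The functions $h_0$ are nonnegative and nondecreasing, and $H_s$ is continuous with $H_s(0)=0$. The convergence is therefore uniform. The terms added in (6) vanish. Lastly, $\mathbb E\min\{1,\Pi\}\to\mathbb E\min\{1,e^{sG-s^2/2}\}=2\Phi(-s/2)$. ∎

## IV. Lower Bounds

We first construct hard instances satisfying Assumption 1. We then bound the rules of Section II, and finally arbitrary procedures.

### A. Hard Instances

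*Lemma 3:* For all $m,M\ge1$ and $\eta>0$, there is a product grid in $\Xi$, with $M$ levels per coordinate, that has the following property. For every nonempty finite family $\mathcal F$ of nondecreasing $[0,1]$-valued functions on the grid, there is an instance satisfying Assumption 1 in which:

- $\mathcal X$ is the probability simplex on $\mathcal F$, and $f(x,\xi)=\sum_{g\in\mathcal F}x_g\tilde g(\xi)$;
- $g-\eta\le\tilde g\le g$ on the grid;
- $l\equiv0$ and $u\equiv1$.

*Proof:* Let $\beta:=\min\{1/2,\eta/m\}$, and use the levels $1-\beta^{2k}$, $k\in[M]$. Let $\tilde g$ be the maximum of $0$, of $1-\beta^{-2M}\sum_i(1-\xi_i)$, and of the affine functions

$$g(y)-\eta+\beta\sum_i\frac{\xi_i-y_i}{1-y_i},$$

where $y$ ranges over the grid.

The piece indexed by $y$ is at most $g(y)$ on $\Xi$ and equals $g(y)-\eta$ at $y$. If some $\xi_i$ is zero or a grid level below $y_i$, that coordinate contributes at most $\beta-1/\beta\le-1$, and the piece is nonpositive. The second function in the maximum is nonpositive on the grid and at the origin.

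Monotonicity of $g$ now gives $g-\eta\le\tilde g\le g$ on the grid. Also, $\tilde g(0)=0$ and $\tilde g(\mathbf 1)=1$. Since $x\ge0$, maximizing over one piece for each $g$ expresses $f$ in the form of Assumption 1. ∎

We will use product distributions whose marginals are uniform on $K$ points. Let $\mathcal E$ be the event that no coordinate has tied samples, so that $\Pr[\mathcal E^c]\le mN^2/K$. On $\mathcal E$, we have $\mathbb P[\mathrm{rk}_i\le j]=\lceil KU_{i,(j)}\rceil/K$. Therefore, on $\mathcal E$, rk carries $\hat{\mathbb P}$ to $\lambda$ and

$$|\mathbb P(g\circ\mathrm{rk})-wg|\le mn/K\qquad\forall g\in\mathcal G_n.\tag{15}$$

### B. The Smallest Valid Rule

*Proposition 1 (Exact additive margin):* For all $m,N,\gamma$, the additive rule is valid if and only if $\Pr[\Delta(1)\le r]\ge\gamma$. The smallest valid margin $r^*$ satisfies

$$-\sqrt{\frac1{2n}\log\frac1\gamma}\ \le\ r^*-\rho(1)\ \le\ \sqrt{\frac1{2n}\log\frac1{1-\gamma}}.$$

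Under (11) with fixed $\gamma$, $r^*\to2\Phi(s/2)-1$.

*Proof:* Sufficiency follows from Theorem 1. For necessity, apply Lemma 3 with $M=K$ to the indicators of all upper sets, and let $\mathbb P$ be uniform on the grid. Subtract the constant $\mathbb P\tilde g$ from each $\tilde g$. Assumption 1 still holds, with $\mu\equiv0$ and $D\equiv1$.

An upper set attains $\Delta(1)$, so (15) gives $\inf_x\overline\mu(x)\le r-\Delta(1)+\eta+mn/K$ on $\mathcal E$. Validity thus implies

$$\gamma\le\Pr[\Delta(1)\le r+\eta+mn/K]+mN^2/K.$$

Let $K\to\infty$ and $\eta\to0$. The remaining claims follow from Theorems 1 and 2. ∎

The next theorem shows that, asymptotically, no rule improves on $\mathcal R_h$ at even one cost distribution, however conservative it is at others.

*Theorem 3 (Pointwise optimality):* Fix $\gamma\in(0,1)$. Under (11), every sequence of valid rules satisfies

$$\liminf_{m\to\infty}\ \inf_\nu\ \big[\mathcal R(\nu)-\mathcal W_s(\nu)\big]\ge0.$$

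*Proof:* Fix $\varepsilon>0$. Let $\mathbb P$ be uniform on the grid of Lemma 3 with $M=K=mN^3$ and $\eta=\varepsilon$. With $V$ from Lemma 2, define the nondecreasing function

$$t(j):=\lambda\{V<V(j)\}.$$

Under $\lambda$, $t$ is stochastically smaller than a uniform variable. Hence the distribution of $Q_\nu\circ t$ under $\lambda$ is stochastically smaller than $\nu$.

By Lemma 2, $\sup_j|t(j)-\Phi(V(j)/s)|\to0$ in probability. The distribution of $t$ under $w$ therefore tends to the continuous distribution of $\Phi(G+s)$, in Kolmogorov distance and in probability. This distance bounds the difference of expectations of every nondecreasing $[0,1]$-valued function, including every $Q_\nu$. By (15), there are events $\mathcal E'\subseteq\mathcal E$ with $\Pr[\mathcal E']\to1$ on which

$$\mathbb P(Q_\nu\circ t\circ\mathrm{rk})\ge\mathcal W_s(\nu)-\varepsilon\qquad\forall\nu.$$

Given $\nu$, let $\mathcal F$ consist of all nondecreasing functions $g$ from the grid to $\operatorname{supp}\nu\cup\{0,1\}$ with $\mathbb Pg\ge\mathcal W_s(\nu)-\varepsilon$. This family is finite, nonempty and nonrandom. The instance of Lemma 3 has $\mu^*\ge\mathcal W_s(\nu)-2\varepsilon$.

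On $\mathcal E'$, the function $g=Q_\nu\circ t\circ\mathrm{rk}$ belongs to $\mathcal F$. Since $\tilde g\le g$ on the grid, the corresponding vertex $x$ has $\hat\nu_x$ stochastically smaller than $\nu$. Thus $\inf_x\overline\mu(x)\le\mathcal R(\nu)$ on $\mathcal E'$.

Once $\Pr[\mathcal E']>1-\gamma$, this event intersects the event in (3), and so $\mathcal R(\nu)\ge\mathcal W_s(\nu)-2\varepsilon$. The required size of $m$ does not depend on $\nu$. ∎

*Remark 1:* If $\hat{\mathbb P}$ is replaced by the ordinary empirical distribution, as in [1], every valid rule satisfies $\mathcal R\ge1-N2^{-m}/\gamma$.

To see this, fix $a>N2^{-m}/\gamma$. Let $\mathbb P$ be uniform on the grid with $M=K$, and let $\mathcal F$ consist of the indicators of upper sets of mass at least $1-a$. Consider the upper set of grid points $y$ for which no sample satisfies $\xi^k\ge y$. Its complement has expected mass at most $N((K+1)/2K)^m$, which is below $a\gamma$ for large $K$. By Markov's inequality, its indicator lies in $\mathcal F$ with probability exceeding $1-\gamma$. All its sample costs are zero. Hence (3) forces $\mathcal R(\delta_0)\ge1-a-\eta$, where $\delta_0$ is the point mass at zero, and monotonicity of $\mathcal R$ proves the claim.

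### C. Arbitrary Estimators and Ambiguity Sets

We now allow any use of the data and of the instance. The main tool is a coupling of two spacing distributions that deviate from $\lambda$ in opposite directions.

*Lemma 4:* Under (11), $w$ can be coupled with a copy $w'$ such that

$$\liminf_{m\to\infty}\ \mathbb E\max_A\,[w(A)-w'(A)]\ge2\Phi(s)-1,$$

where $A$ ranges over the upper sets of $[n]^m$.

*Proof:* We use the Komlós–Major–Tusnády theorem [15]. For standard exponential variables, it couples the first $n$ centered partial sums with a standard Gaussian walk so that their maximal difference exceeds $C\log n+y$ with probability at most $Ce^{-y/C}$, for a constant $C$.

Apply it to a Gaussian walk and to its negative. This gives two exponential walks $S,S'$ with $\mathbb E\max_{k\le n}|S_k+S_k'-2k|=O(\log n)$. Put $a_k:=S_k-kS_n/n$, and define $a_k'$ likewise. Then

$$\frac{S_k}{S_n}+\frac{S_k'}{S_n'}-\frac{2k}n=\frac{a_k+a_k'}{S_n'}+\frac{a_k(S_n'-S_n)}{S_nS_n'}.$$

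The left side is bounded, and $S_n,S_n'\ge n/2$ except with probability $O(1/n)$. We have $\mathbb E(S_n'-S_n)^2=O(n)$, and Doob's inequality gives $\mathbb E\max_ka_k^2=O(n)$. Hence the maximal absolute value of the left side has mean $O(\log n/n)$.

Independently for each $i$, take $w_i,w_i'$ to be the normalized increments of such a pair of walks. Let $\epsilon_i$ be the largest absolute partial sum of $w_i+w_i'-2\lambda_0$. Then $\mathbb E\sum_i\epsilon_i=O(m\log n/n)=O(1)$.

For $k=1,2$, the function $\phi_i^k$ has variation at most $2\tau^k$. Summation by parts gives $|(w_i+w_i'-2\lambda_0)\phi_i^k|\le2\tau^k\epsilon_i$. Thus (14) implies

$$w_i'\phi_i\approx-q_i,\qquad w_i'\phi_i^2\approx q_i.$$

As in Lemma 2, the distribution of $V$ under $w'$ tends to $\mathcal N(-s^2,s^2)$. For $A=\{V>0\}$, we obtain $w(A)\to\Phi(s)$ and $w'(A)\to\Phi(-s)$ in probability. ∎

We also need the product Ramsey theorem [16]. Given $m,N,K$ and a finite number of colors, it provides an integer $M$ with the following property. For every coloring of the $m$-tuples of $N$-subsets of $[M]$, there are $K$-subsets $E_1,\dots,E_m$ such that all tuples $(S_1,\dots,S_m)$ with $S_i\subseteq E_i$ have the same color. The reduction to order-invariant procedures follows an idea of [17]; see [18] for a statistical counterpart.

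*Theorem 4 (Minimax error):* Assume (11), and fix $\varepsilon>0$.

(a) There is an estimator $\tilde\mu$ such that, with probability tending to one uniformly under Assumptions 1 and 2,

$$|\tilde\mu(x)-\mu(x)|\le\big(\Phi(s)-\tfrac12+\varepsilon\big)D(x)\qquad\forall x\in\mathcal X.$$

(b) There are instances satisfying Assumption 1, with $l\equiv0$ and $u\equiv1$, such that every sequence of possibly randomized estimators $\tilde\mu$ satisfies

$$\Pr\Big[\sup_x|\tilde\mu(x)-\mu(x)|\le\Phi(s)-\tfrac12-\varepsilon\Big]\to0$$

for some sequence of product distributions.

*Proof:* For (a), apply Corollary 1 with $\gamma=1-1/N$ to both $\xi$ and $\mathbf 1-\xi$. With probability at least $1-2/N$,

$$1-h(1-\hat{\mathbb P}g)\le\mathbb Pg\le h(\hat{\mathbb P}g)\qquad\forall g\in\mathcal G.\tag{16}$$

By Theorem 2, the maximal length of this interval tends to $\max_z[\Phi(z+s)-\Phi(z-s)]=2\Phi(s)-1$. Estimate each normalized expected cost by the midpoint of its interval.

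For (b), let $\eta=1/m$ and $K=mN^3$. Apply Lemma 3 to the indicators of all upper sets, with $M$ chosen below. We may clip $\tilde\mu$ to $[0,1]$. Suppose first that it is deterministic.

A data set without ties is specified by the sets $S=(S_1,\dots,S_m)$ of observed levels and a tuple $\sigma$ of $m$ permutations giving their order of appearance. The rank map depends only on $S$. For an upper set $A\subseteq[n]^m$, let $x_{S,A}$ be the vertex corresponding to $\mathbf 1_A\circ\mathrm{rk}$.

Color $S$ by the array, indexed by $(\sigma,A)$, of the estimates $\tilde\mu(x_{S,A})$ rounded down to multiples of $\eta$. The number of possible colors does not depend on $M$ or on the estimator. Choose $M$ by the product Ramsey theorem. Let $t_\sigma(A)$ be the common array on the resulting sets $E_1,\dots,E_m$, and let $\mathbb P$ be uniform on their product.

By Lemma 3 and (15), on $\mathcal E$ we have

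$$\sup_x|\tilde\mu(x)-\mu(x)|\ge Z_\sigma(w)-2\eta-\frac{mn}K,\qquad Z_\sigma(w):=\max_A|w(A)-t_\sigma(A)|.$$

For any fixed array, the triangle inequality gives

$$Z_\sigma(w)+Z_\sigma(w')\ge\max_A[w(A)-w'(A)].$$

Lemma 4 therefore gives $\mathbb EZ_\sigma(w)\ge\Phi(s)-1/2-o(1)$, uniformly over arrays. On $\mathcal E$, $\sigma$ is the ordering of the variables $U_i^k$, and that ordering is independent of $w$. Conditioning on it and applying Lemma 1 to $Z_\sigma$ proves (b).

For a randomized estimator, partition the distributions of rounded arrays into finitely many cells of TV diameter at most $\eta$. Color $S$ by its cell for each $\sigma$, and choose $M$ for this number of colors. On $\mathcal E$, the array can then be coupled to agree, with probability at least $1-\eta$, with a random array whose distribution depends only on $\sigma$. Condition on this array as well and argue as before. ∎

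By Theorems 1 and 2 and the proof of Proposition 1, the worst-case error of the product empirical mean tends to $2\Phi(s/2)-1$. This exceeds $\Phi(s)-1/2$, because $\Phi$ is strictly concave on $[0,\infty)$.

Define the *width* of an ambiguity set $\mathcal Q$ as $\sup_x\sup_{\mathbb Q,\mathbb Q'\in\mathcal Q}(\mathbb Q-\mathbb Q')f(x,\cdot)$.

*Corollary 2 (Ambiguity sets):* Assume (11), and fix $\gamma\in(0,1)$ and $\varepsilon>0$. Suppose that a data-driven set $\mathcal Q$ contains $\mathbb P$ with probability at least $\gamma$ for every product distribution $\mathbb P$. On the instances of Theorem 4(b), for some such distributions, its width exceeds $2\Phi(s)-1-\varepsilon$ with probability at least $\gamma-o(1)$. Conversely, some set with this coverage has width at most $2\Phi(s)-1+o(1)$ on every instance satisfying Assumption 1 with $D\le1$.

*Proof:* Estimate $\mu(x)$ by the midpoint of the range of $\mathbb Qf(x,\cdot)$ over $\mathcal Q$. When $\mathbb P\in\mathcal Q$, the error is at most half the width, so Theorem 4(b) gives the lower bound. For the converse, take all distributions satisfying (16), with $h$ at confidence $(1+\gamma)/2$. ∎

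## V. Numerical Examples

We evaluate the limiting formulas; no simulation is involved. Let $s=1$, and consider a normalized cost that equals one with empirical probability $p$ and zero otherwise. The smallest valid additive margin tends to $0.383$.

| $p$ | 0.001 | 0.01 | 0.1 | 0.3 | 0.5 | 0.9 |
|---|---|---|---|---|---|---|
| Best additive UCB, capped at 1 | 0.384 | 0.393 | 0.483 | 0.683 | 0.883 | 1 |
| Optimal UCB $H_1(p)$ | 0.018 | 0.092 | 0.389 | 0.683 | 0.841 | 0.989 |

The additive UCB is the tangent to $H_s$ at $p=\Phi(-s/2)$. It is far from optimal when high costs are rare.

Theorem 4 also locates a sharp threshold. For $N\sim\kappa\,m\log m$ and $\varepsilon\in(0,1/2)$, simultaneous accuracy $\varepsilon$ is attainable if $\kappa>\Phi^{-1}(1/2+\varepsilon)^{-2}$. It is unattainable in the worst case if the inequality is reversed. For $\varepsilon=0.25$ and $0.4$, the thresholds are $2.20$ and $0.61$. The product empirical mean needs $2.46$ and $0.91$.

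The error terms in our limit arguments decay only as powers of $\log m$. At finite sizes, the guarantee applies to $h$, which should not be replaced by $H_s$.

## VI. Conclusions

For the monotone costs of [1] and independent uncertainties, we found the smallest additive margin around the product empirical mean that is valid without sample splitting, in every dimension and at every sample size. When $N$ is proportional to $m\log m$, the asymptotically smallest valid rule is Wang's risk measure, and a convex UCB attains it. In that regime we also found the minimax error of simultaneous estimation and the smallest worst-case width of a valid ambiguity set.

Two questions remain open: the corresponding limits when the number of decision variables or affine pieces is restricted, and the exact minimax value of the excess cost $\mu(x)-\mu^*$.
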